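# Sharp Iteration Complexity of Alada for Memory-Efficient Matrix Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work sharpens the convergence theory of Alada, an adaptive momentum method with a rank-one second moment estimate. The original analysis assumes bounded stochastic gradients and a large stabilizer $\epsilon$, and needs $O(\delta^{-5})$ iterations to reach gradient norm $\delta$. Assuming only bounded variance, we prove that for every $\epsilon>0$ the unmodified method needs
$$O\!\left(\frac{L\Delta}{\delta^2}\,\kappa+\frac{L\Delta\sigma^2}{\delta^4}\,\kappa^{3/2}\right)\ \text{iterations},\qquad \kappa=1+\frac{\delta}{\sqrt\epsilon}.$$
The bound does not involve the matrix size, and it is minimax optimal when $\delta\le\sqrt\epsilon$. For all sufficiently small $\epsilon$ we prove a matching lower bound, valid for every base step-size and every pair of decay parameters. In that regime the complexity of Alada, measured by the average gradient norm, is $\Theta(L\Delta\sigma^2\delta^{-5/2}\epsilon^{-3/4})$.

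**Index Terms.** Adaptive methods, memory efficiency, nonconvex optimization, lower bounds.

## I. Introduction

This paper concerns the stochastic problem
$$\min_{X\in\mathbb R^{m\times n}} f(X)=\mathbb E_{\xi\sim\mathcal D}[F(X;\xi)],\tag{1}$$
where $f$ is smooth and possibly nonconvex. A typical example is fitting a weight matrix of a neural network.

Adam [1] stores two additional $m\times n$ matrices when it solves (1). The Alada method of He et al. [2] keeps the first moment in the gradient buffer and represents the second moment by two vectors, which it fits in turn to the squared momentum. If the entries of the stochastic gradients are bounded by $G$ and $\epsilon\ge2\sqrt{mn}\,G^2$, the main theorem of [2] yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|^2\le\left(\frac{4L\Delta}{\sqrt{1-\beta_2}}+\frac{21mnG^2}{1-\beta_2}\right)T^{-2/5}.$$
Its authors suggest that the slow exponent may be caused by the use of the squared momentum.

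The general analysis of Guo et al. [3] already repairs the exponent. It does so at the cost of a factor of at least $(G/\sqrt\epsilon)^{5/2}$ in the leading term of the complexity, and the default value of $\epsilon$ is $10^{-16}$. This leaves open what the preconditioner of Alada really costs.

We show that the cost is at most $(1+\delta/\sqrt\epsilon)^{3/2}$. This factor involves neither a gradient bound nor the dimension, and it tends to one as $\delta\to0$. The squared momentum is what makes this possible, since the momentum shrinks with the target accuracy even when the noise does not. We also show that no choice of base step-size and decay parameters lowers the exponent $3/2$.

*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $1_m$ is the all-one vector. Powers, quotients, minima and inequalities of matrices are entrywise, and $\odot$ is the entrywise product. We write $\langle A,B\rangle_H=\langle A,H\odot B\rangle$ and $\|A\|_H^2=\langle A,A\rangle_H$. The letter $C$ denotes absolute constants.

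## II. Preliminaries on Alada

We recall Algorithm 2 of [2]. Its inputs are $X_0$, step-sizes $\eta_t$, decay parameters $\beta_1,\beta_2\in(0,1)$ and $\epsilon>0$. With independent samples, $G_t=\nabla F(X_t;\xi_t)$ and $M_0=0$, it computes
$$M_{t+1}=\beta_1M_t+(1-\beta_1)G_t,\qquad \tilde M_{t+1}=\frac{M_{t+1}}{1-\beta_1^{t+1}},\qquad V_{t+1}=\tilde M_{t+1}^2 .$$
The factors start from $p_0=\sqrt{v_0}1_m$ and $q_0=\sqrt{v_0}1_n$, where $v_0=\|G_0\|^2/(mn)$. Each step updates one factor and keeps the other:
$$\begin{aligned}
p_{t+1}&=\beta_2p_t+(1-\beta_2)\frac{V_{t+1}q_t}{\|q_t\|^2+\epsilon}&&(t\text{ even}),\\
q_{t+1}&=\beta_2q_t+(1-\beta_2)\frac{V_{t+1}^\top p_t}{\|p_t\|^2+\epsilon}&&(t\text{ odd}).
\end{aligned}\tag{2}$$
The descent step is
$$\tilde U_{t+1}=\frac{p_{t+1}q_{t+1}^\top-\beta_2^{t+1}v_0}{1-\beta_2^{t+1}},\qquad X_{t+1}=X_t-\eta_t\frac{\tilde M_{t+1}}{\sqrt{\tilde U_{t+1}+\epsilon}}.$$

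Throughout, we use the quantities
$$a=1-\beta_1,\qquad a_t=\frac{a}{1-\beta_1^{t+1}},\qquad \gamma_t=\frac{\eta_t}{\sqrt\epsilon},\qquad H_t=\Big(1+\frac{\tilde U_{t+1}}{\epsilon}\Big)^{-1/2}.$$
With $\tilde M_0=0$, the method then reads
$$\tilde M_{t+1}=(1-a_t)\tilde M_t+a_tG_t,\qquad X_{t+1}=X_t-\gamma_tH_t\odot\tilde M_{t+1}.\tag{3}$$

## III. Properties of the alternating adaptation

In Adam, each entry of the second moment estimate dominates a fixed multiple of the corresponding squared gradient. A rank-one estimate need not do so. Our upper bounds use the following weaker facts instead. Define
$$w_{t,j}=\frac{(1-\beta_2)\beta_2^{t-j}}{1-\beta_2^{t+1}},\qquad
Z_t=\begin{cases}V_{t+1}q_tq_t^\top/(\|q_t\|^2+\epsilon),&t\text{ even},\\ p_tp_t^\top V_{t+1}/(\|p_t\|^2+\epsilon),&t\text{ odd}.\end{cases}$$

**Proposition 1.** *The matrix $\tilde U_{t+1}$ equals the convex combination $\sum_{j\le t}w_{t,j}Z_j$. Each entry of $Z_t$ is nonnegative. It is at most the norm of the corresponding row of $V_{t+1}$ for even $t$, and of the corresponding column for odd $t$. In particular, $0<H_t\le1$ and*
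$$\|Z_t\|_\infty\le\min\left\{\|\tilde M_{t+1}\|^2,\ \sqrt{\max\{m,n\}}\,\|\tilde M_{t+1}\|_\infty^2\right\}.$$
*If $\beta_2=\beta_1$, then $H_t\le(1-a_t)^{-1/2}H_{t-1}$ for $t\ge1$.*

*Proof.* The factors are nonnegative, and (2) gives $p_{t+1}q_{t+1}^\top=\beta_2p_tq_t^\top+(1-\beta_2)Z_t$. Unrolling this proves the first claim. The bounds on $Z_t$ follow from the Cauchy–Schwarz inequality. If $\beta_2=\beta_1$, then $\tilde U_{t+1}=(1-a_t)\tilde U_t+a_tZ_t$, so $\epsilon+\tilde U_{t+1}\ge(1-a_t)(\epsilon+\tilde U_t)$. ∎

## IV. Convergence

We work under three assumptions. The proofs of the results in this section are in the appendices.

**Assumption 1.** The infimum $f_*$ of $f$ satisfies $f(X_0)-f_*\le\Delta$.

**Assumption 2.** For every $X$, $\mathbb E[\nabla F(X;\xi)]=\nabla f(X)$ and $\mathbb E\|\nabla F(X;\xi)-\nabla f(X)\|^2\le\sigma^2$.

**Assumption 3.** The gradient $\nabla f$ is $L$-Lipschitz.

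The assumptions of [2] imply these with $\sigma^2=mnG^2$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\eta>0$, and put $\gamma=\eta/\sqrt\epsilon$. Run Alada in one of two settings:*

- *(S1) $\eta_t=\eta$, $\ \beta_2=\beta_1$, and $\gamma L\le1/8$;*
- *(S2) $\eta_t=\eta(1-\beta_1^{t+1})$, $\ \beta_2\le\beta_1$, and $\gamma L\le a/2$.*

*If*
$$aT\ge\max\{\log(e/a),\ \gamma L/a\},\tag{4}$$
*then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(X_t)\|\le C\sqrt R\left(\Lambda+\sqrt{\frac{\Lambda\gamma L}{a}}\right),\tag{5}$$
*where*
$$R=\frac{\Delta}{\gamma T}+a\sigma^2,\qquad \Lambda=\sqrt{1+R/\epsilon}.$$

The first term of (5) bounds the average size of the momentum. The second accounts for gradients that oscillate too quickly to be visible in the momentum.

**Remark (Equal decay parameters).** Setting (S2) uses the schedule of [2] and requires $\gamma L=O(a)$. Equal decay parameters remove this restriction, because $H_t$ then cannot grow fast enough to offset the damping of the momentum. The larger step-size is what lowers the exponent of $\kappa$ from $2$ to $3/2$ below.

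For the next two corollaries, suppose that $\delta^2\log(e+\sigma^2/\delta^2)\le L\Delta$, which holds for all small $\delta$. With a sufficiently small absolute constant $c$, put
$$\kappa=1+\frac\delta{\sqrt\epsilon},\qquad R_0=\frac{c\delta^2}\kappa,\qquad a=\min\Big\{\frac12,\frac{R_0}{\sigma^2}\Big\},\qquad T=\Big\lceil\frac{\Delta}{\gamma R_0}\Big\rceil .$$

**Corollary 1 (Equal decay parameters).** *In setting (S1) with $\gamma L=\min\{1/8,a\sqrt\kappa\}$, the left side of (5) is at most $\delta$, and*
$$T\le C\left(\frac{L\Delta}{\delta^2}\kappa+\frac{L\Delta\sigma^2}{\delta^4}\kappa^{3/2}\right).\tag{6}$$

**Corollary 2 (Original schedule).** *In setting (S2) with $\gamma L=a/2$ and any $\beta_2\le\beta_1$, the same conclusion holds with $\kappa^2$ in place of $\kappa^{3/2}$.*

**Remark (Minimax optimality).** For $\delta\le\sqrt\epsilon$, both bounds are $O(L\Delta\delta^{-2}+L\Delta\sigma^2\delta^{-4})$ with an absolute constant. In high dimension, and for $\delta^2$ below a small multiple of $L\Delta$, every stochastic first-order method needs this many gradients in the worst case [4], [5].

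For a direct comparison with [2], we also record a bound on the squared norm. It combines the argument of [3] with Proposition 1.

**Proposition 2.** *Let Assumptions 1–3 hold and let $\|\nabla F(X;\xi)\|_\infty\le G$. Take $\eta_t=\eta(1-\beta_1^{t+1})$ with $\gamma L\le a/2$. Then, for all $\beta_2$ and $T$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|^2\le3K_GR,\qquad K_G=\Big(1+\sqrt{\max\{m,n\}}\,G^2/\epsilon\Big)^{1/2}.$$

**Remark (Comparison to earlier bounds).** In the regime $\epsilon\ge2\sqrt{mn}G^2$ of [2], tuning $a$ in Proposition 2 gives the rate $O(\sqrt{L\Delta\sigma^2/T}+L\Delta/T)$. For general $\epsilon$, Theorem 6 of [3] multiplies $L\Delta\sigma^2\delta^{-4}$ by $K_G^{5/2}$, and Proposition 2 multiplies it by $K_G^2$. These factors grow as $\epsilon^{-5/4}$ and $\epsilon^{-1}$, and they persist as $\delta\to0$. The factor in (6) grows as $\epsilon^{-3/4}$ and tends to one as $\delta\to0$.

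The next theorem shows that growth of order $\epsilon^{-3/4}$ is necessary.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $L,\Delta,\sigma,\delta>0$ satisfy $\delta^2\le c_0L\Delta$, and let $\epsilon$ be below a positive threshold $\epsilon_0(L,\Delta,\sigma,\delta)$. Choose any $\beta_1,\beta_2\in(0,1)$, any schedule $\eta_t=\eta(1-\beta_1^{t+1})^\nu$ with $\eta>0$ and $\nu\in[0,1]$, and any*
$$T\le T_*:=c_0\,\frac{L\Delta\sigma^2}{\delta^{5/2}\epsilon^{3/4}}.$$
*Then there is a problem (1) with $n=4$, satisfying Assumptions 1–3, on which every sample path of Alada obeys*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(X_t)\|\ge\delta .$$

**Remark (Iteration complexity).** The schedules of (S1) and (S2) correspond to $\nu=0$ and $\nu=1$. As $\epsilon\to0$, the right side of (6) is within an absolute factor of $T_*$. The two theorems therefore agree in their dependence on all five parameters.

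## V. Related work

The closest results are the theorem of He et al. [2] and the analysis of bounded preconditioners by Guo et al. [3], both compared with ours above. Factored second moments were introduced with Adafactor [6]. Hong and Lin [7] prove nearly optimal rates for that method under sub-Gaussian noise, and Jin et al. [8] analyze Adam under bounded variance. Crawshaw et al. [9] study a full second moment estimate built from the squared momentum, under almost surely bounded noise. Their argument uses bounded entrywise updates, which the alternating estimate does not provide.

Several of our tools have precedents. Energy functions with a preconditioned kinetic term were used for Adam by Barakat and Bianchi [10], and for factored methods in continuous time by Nguyen et al. [11]. Bounding the averaged denominator and then applying the Cauchy–Schwarz inequality is a known step in the analysis of Adam [12], [13]. The expansion of the momentum error follows Cutkosky and Mehta [14].

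Our lower bound takes two ideas from Drori and Shamir [15]: noise in fresh directions can raise the objective, and a hard function can be made bounded below afterwards. To these we add a rotating gradient and an analysis of the factor recursion (2).

## VI. Conclusion

Under bounded variance, Alada attains the minimax complexity for every fixed stabilizer once the target accuracy is small enough. For a fixed accuracy and a small stabilizer, its complexity is $\Theta(L\Delta\sigma^2\delta^{-5/2}\epsilon^{-3/4})$, attained with equal decay parameters.

The upper bounds use tunings that depend on the problem constants. The lower bound concerns the average gradient norm and the stated family of schedules, and its number of rows grows as $\epsilon\to0$. We do not settle fixed dimensions, other schedules, the best iterate, or sharpness for $\epsilon_0<\epsilon<\delta^2$.

## Appendix A. Proofs of the upper bounds

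Write $g_t=\nabla f(X_t)$ and $N_t=G_t-g_t$. Let $D_t=\tilde M_{t+1}$ in (S1) and $D_t=M_{t+1}$ in (S2), so that $X_{t+1}=X_t-\gamma H_t\odot D_t$. Put $S_t=\mathbb E\|D_t\|_{H_t}^2$.

Since $H_t\le1$, all second moments are finite by induction. Moreover, $\mathbb E\|X_{t+1}-X_t\|^2\le\gamma^2S_t$ and
$$\mathbb Ef(X_{t+1})\le\mathbb Ef(X_t)-\gamma\,\mathbb E\langle g_t,D_t\rangle_{H_t}+\tfrac12\gamma^2LS_t.\tag{7}$$
We have $a_0=1$, and $a_t\le a+\log\frac{1-\beta_1^{t+1}}{1-\beta_1^t}$ for $t\ge1$. Hence (4) implies
$$\sum_{t<T}a_t\le aT+\log(e/a)\le2aT.\tag{8}$$

**Lemma 1.** *Under the hypotheses of Theorem 1, $\sum_{t<T}S_t\le16TR$, and $\mathbb Ef(X_t)-f_*\le2\gamma TR$ for $t\le T$.*

*Proof for (S1).* Completing the square gives
$$-\langle g_t,\tilde M_{t+1}\rangle_{H_t}+\frac{\|\tilde M_{t+1}\|_{H_t}^2}{2a_t}\le\frac{\|\tilde M_{t+1}-a_tg_t\|_{H_t}^2}{2a_t}=\frac{\|(1-a_t)\tilde M_t+a_tN_t\|_{H_t}^2}{2a_t}.$$
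For $t=0$, the right side has expectation at most $\sigma^2/2$. For $t\ge1$, Proposition 1 lets us replace $H_t$ on the right by $\min\{1,(1-a_t)^{-1/2}H_{t-1}\}$. This matrix does not depend on $\xi_t$, so the cross term has mean zero. The expectation is therefore at most
$$\frac{(1-a_t)^{3/2}}{2a_t}S_{t-1}+\frac{a_t\sigma^2}2.$$
Since $1/a_t=1+\beta_1/a_{t-1}\le2/a_{t-1}$,
$$\frac{(1-a_t)^{3/2}}{a_t}\le\frac{1-a_t/2}{a_{t-1}}\le\frac1{a_{t-1}}-\frac14 .$$
Define $\Psi_{-1}=\Delta$ and $\Psi_t=\mathbb Ef(X_{t+1})-f_*+\frac\gamma2\big(\frac1{a_t}-\frac14\big)S_t$. By (7) and $\gamma L\le1/8$,
$$\Psi_t+\frac\gamma{16}S_t\le\Psi_{t-1}+\frac{\gamma a_t\sigma^2}2 .$$
Summing and using (8) gives $\Psi_t+\frac\gamma{16}\sum_{j\le t}S_j\le\gamma TR$ for $t<T$. Both claims follow.

*Proof for (S2).* This part follows [3]. Let $E_t=\mathbb E\|M_{t+1}-g_t\|^2$. Then $E_0\le2L\Delta+a^2\sigma^2$. The identity
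$$M_{t+1}-g_t=\beta_1(M_t-g_{t-1})+\beta_1(g_{t-1}-g_t)+aN_t$$
gives $E_t\le\beta_1E_{t-1}+\gamma^2L^2S_{t-1}/a+a^2\sigma^2$. As $\gamma L\le a/2$, we obtain $\sum_{t<k}E_t\le TR+\frac14\sum_{t<k}S_t$ for $k\le T$.

Now insert $2\langle g,D\rangle_H=\|g\|_H^2+\|D\|_H^2-\|D-g\|_H^2$ into (7) and sum. This yields
$$\frac2\gamma\big(\mathbb Ef(X_k)-f_*\big)+\sum_{t<k}\Big(\mathbb E\|g_t\|_{H_t}^2+\frac14S_t\Big)\le3TR,\tag{9}$$
which proves both claims. ∎

**Proof of Proposition 2.** The derivation of (9) used neither (4) nor $\beta_2\le\beta_1$. Proposition 1 gives $H_t\ge1/K_G$, and the result follows. ∎

Since $\|g_t\|^2\le2L(f(X_t)-f_*)$, Lemma 1 and (4) give
$$\mathbb E\|g_t\|^2\le4\gamma LTR\le4(aT)^2R.\tag{10}$$

**Lemma 2.** *Under the hypotheses of Theorem 1, $\frac1T\sum_{t<T}\mathbb E\|M_{t+1}\|\le C\Lambda\sqrt R$.*

*Proof.* Let $a'=1-\beta_2\ge a$ and $k=\lceil1/a\rceil\le T$. Put
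$$u_t=\sum_{j\le t}w_{t,j}\|\tilde M_{j+1}\|^2,\qquad \Gamma_t=\sqrt{1+u_t/\epsilon}.$$
Proposition 1 gives $H_t\ge1/\Gamma_t$. For $t\ge k-1$ we have $1-\beta_2^{t+1}\ge1-\beta_1^{t+1}\ge1/2$. Thus $a'\le w_{t,t}\le2a'$ and $\|\tilde M_{t+1}\|\le2\|D_t\|$.

For $t\ge k$, divide the identity
$$\Gamma_t^2=(1-w_{t,t})\Gamma_{t-1}^2+w_{t,t}\big(1+\|\tilde M_{t+1}\|^2/\epsilon\big)$$
by $\Gamma_t\ge\max\{1,\sqrt{1-w_{t,t}}\,\Gamma_{t-1}\}$. This gives
$$\Gamma_t\le(1-a'/2)\Gamma_{t-1}+2a'\big(1+4\|D_t\|_{H_t}^2/\epsilon\big).\tag{11}$$

We next bound the initial value. The matrix $\tilde M_{j+1}$ is an average of $G_0,\dots,G_j$ with weights at most $a_j$. By (10), $\mathbb E\|\tilde M_{j+1}\|^2\le8(aT)^2R+2a_j\sigma^2$. Using (8) and $a'T\ge1$,
$$\mathbb Eu_{k-1}\le8(aT)^2R+8a'aT\sigma^2\le16(a'T)^2R .$$
Hence $\mathbb E\Gamma_{k-1}\le4a'T\Lambda$. Summing (11) and applying Lemma 1,
$$\sum_{t=k}^{T-1}\mathbb E\Gamma_t\le8T\Lambda+4T+256\,TR/\epsilon\le CT\Lambda^2 .$$

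Since $\|M_{t+1}\|\le\sqrt{\Gamma_t}\,\|D_t\|_{H_t}$, the Cauchy–Schwarz inequality bounds $\sum_{t=k}^{T-1}\mathbb E\|M_{t+1}\|$ by $CT\Lambda\sqrt R$. By (10), each of the first $k\le2/a$ terms is at most $2aT\sqrt R+\sqrt a\,\sigma\le3aT\sqrt R$. Together they contribute at most $6T\sqrt R$. ∎

**Proof of Theorem 1.** We compare the gradient with a faster moving average, used only in the analysis. For $\lambda\in[a,1]$, let $Y_0=0$ and $Y_{t+1}=(1-\lambda)Y_t+\lambda G_t$. Substituting $G_t=(M_{t+1}-\beta_1M_t)/a$ gives
$$Y_{t+1}=\frac\lambda a\Big[M_{t+1}-(\lambda-a)\sum_{j=1}^t(1-\lambda)^{t-j}M_j\Big].$$
Hence $\sum_{t<T}\|Y_{t+1}\|\le\frac{2\lambda}a\sum_{t<T}\|M_{t+1}\|$. On the other hand,
$$Y_{t+1}-g_t=-(1-\lambda)^{t+1}g_0+\sum_{j=1}^t(1-\lambda)^{t-j+1}(g_{j-1}-g_j)+\lambda\sum_{j=0}^t(1-\lambda)^{t-j}N_j .$$
Lemma 1 gives $\frac1T\sum_{t<T}\mathbb E\|X_{t+1}-X_t\|\le4\gamma\sqrt R$. Together with (10), this shows
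$$\frac1T\sum_{t<T}\mathbb E\|Y_{t+1}-g_t\|\le2\sqrt R+\frac{4\gamma L\sqrt R}\lambda+\sqrt\lambda\,\sigma .$$
Since $\sqrt\lambda\,\sigma\le(\lambda/a)\sqrt R$, Lemma 2 yields
$$\frac1T\sum_{t<T}\mathbb E\|g_t\|\le C\sqrt R\Big(\frac{\lambda\Lambda}a+\frac{\gamma L}\lambda\Big).$$
The choice $\lambda=\max\{a,\sqrt{a\gamma L/\Lambda}\}\le1$ proves (5). ∎

**Proof of Corollaries 1 and 2.** In both cases $\gamma L/a\le\sqrt\kappa$ and $R\le2R_0$. For $c\le1/2$ we also have $\Lambda^2\le\kappa$. The right side of (5) is thus at most $C\sqrt c\,\delta$, which is at most $\delta$ for small $c$. Moreover,
$$aT\ge\frac{\sqrt\kappa\,L\Delta}{c\delta^2}\ge\frac{\sqrt\kappa}c\log\Big(e+\frac{\sigma^2}{\delta^2}\Big),\qquad \log\frac ea\le\log\frac{e\kappa}c+\log\Big(e+\frac{\sigma^2}{\delta^2}\Big).$$
So (4) holds for small $c$. Substituting $\gamma$ into the definition of $T$ gives the stated complexities. ∎

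## Appendix B. Proof of Theorem 2

### A. Notation and two facts

Fix $K=2^9$, $A=2^{16}K$ and $c_0=A^{-3}$. Asymptotic notation refers to $\epsilon\to0$. Its constants may depend on $L,\Delta,\sigma,\delta$, but not on the tuning or on $T$. In this appendix,
$$\gamma=\gamma_{T-1},\qquad\alpha=a_{T-1},\qquad\theta=\min\{\alpha,\gamma L/2\},\qquad\tau_t=\frac1{a_t}=\sum_{j\le t}\beta_1^j .$$
We have $\tau_t\ge(1-e^{-a(t+1)})/a$ and $\gamma_t=\gamma(\alpha\tau_t)^\nu$. Hence, for $t<T$,
$$\tfrac12\min\{t+1,1/\alpha\}\le\tau_t\le1/\alpha\le T,\qquad\gamma\alpha\tau_t\le\gamma_t\le\gamma.\tag{12}$$

**Fact 1** ([16, Sec. 3.4]). Finitely many points $x_i$, gradients $g_i$ and values $f_i$ are interpolated by an $L$-smooth function if and only if, for all $i,j$,
$$\Big|f_i-f_j-\tfrac12\langle g_i+g_j,x_i-x_j\rangle\Big|\le\frac L4\|x_i-x_j\|^2-\frac1{4L}\|g_i-g_j\|^2 .$$

**Fact 2** (cf. [15]). If $\varphi$ is $L$-smooth, there is an $L$-smooth $f\ge-\Delta$ that has the same value and gradient as $\varphi$ wherever
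$$\varphi-\|\nabla\varphi\|^2/(2L)\ge-\Delta.\tag{13}$$

*Proof.* The functions $h_1=\frac L2\|\cdot\|^2-\varphi$ and $h_2=\frac L2\|\cdot\|^2+\Delta$ are convex and $2L$-smooth. The maximum of their conjugates is therefore $1/(2L)$-strongly convex. Its conjugate $h$ is $2L$-smooth and is the largest closed convex minorant of $\min\{h_1,h_2\}$. So $f=\frac L2\|\cdot\|^2-h$ is $L$-smooth and at least $-\Delta$.

At a point satisfying (13), the tangent plane of $h_1$ lies below $h_2$, and hence below $h$. Since $h\le h_1$, the two functions have the same value and gradient there. ∎

### B. The construction

The idea is as follows. One small block of the matrix is slowed down by the preconditioner and carries a rotating gradient. A second block moves steadily and acts as a clock, which lets a smooth function produce the rotation. In a third block, noise pushes the iterate uphill and offsets the descent in the other two.

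We first prescribe the stochastic gradients, and later find a problem that generates them. The parameters are reals $0<r\le\mu^2\le\delta^2$, $s\ge0$ and $\omega\in[0,1]$, and integers $t_0\ge1/\alpha$, $b\ge1$ and $B\ge\max\{bT,r/\epsilon\}$. Let $m=2+3B$, $n=4$ and $X_0=0$, and let the $\xi_t$ be uniform signs. The gradient vanishes outside four blocks.

1. **Rotor** (rows 1–2, columns 1–2). Identify $z\in\mathbb C$ isometrically with $\frac1{\sqrt2}\left(\begin{smallmatrix}\operatorname{Re}z&-\operatorname{Im}z\\ \operatorname{Im}z&\operatorname{Re}z\end{smallmatrix}\right)$. Put $\omega_t=\omega\min\{1,\omega t\}$ and $\phi_t=\sum_{j\le t}\omega_j$. The gradient at step $t$ is
$$d_t=\mu e^{\mathrm i\phi_t}\zeta_t,\qquad\zeta_t=1+(\tau_t-1)(1-e^{-\mathrm i\omega_t}).$$
By (3), this block of $\tilde M_{t+1}$ is $\mu e^{\mathrm i\phi_t}$. So its block of $V_{t+1}$ has all row and column sums equal to $v=\mu^2/2$.

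2. **Primer** (next $B$ rows, columns 1–2). If the primer is switched on, each of its entries receives the noise $\xi_0\sqrt\epsilon$ at step $0$. Otherwise its gradient is zero. Its purpose is to make $v_0\ge\epsilon/8$.

3. **Clock** (next $B$ rows, column 3). Let $x$ be the coordinate along the normalized all-one vector of this block. Its gradient is always $-\sqrt r$.

4. **Hills** (last $B$ rows, column 4). Choose $T$ disjoint groups of $b$ entries, with normalized all-one coordinates $y_0,\dots,y_{T-1}$. Let $\ell=\gamma s/64$. Let $\psi$ be even, with $\psi(0)=0$ and $\psi'(y)=\frac\theta\gamma\max\{0,\min\{y,\ell-y\}\}$ for $y\ge0$. The gradient in $y_j$ is $\psi'(y_j)$. For $j\ge t_0$, the noise $-\xi_js$ is added to it at step $j$.

An induction on (2) and (3) shows that the first two entries of $p_t$ are equal, and likewise for $q_t$. It also shows that $p_t$ is constant on the clock rows and on each group. Thus $H_t$ acts as a scalar on the rotor, on the clock and on each group. Flipping a sign $\xi_j$ only reflects the corresponding coordinates. Hence $V_{t+1}$, $H_t$, and the rotor and clock trajectories $z_t,x_t$ are deterministic.

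On the clock, $V_{t+1}$ has entries $r/B\le\epsilon$. An entry of $Z_t$ there is at most $r/B$ for even $t$. For odd $t$ it equals $Bp_{t,i}^2(r/B)/(\|p_t\|^2+\epsilon)\le r/B$. So $H_t\ge1/2$ on the clock. On the other blocks we will need the following condition for $t<T$:
$$H_t\le Kr/\mu^2\ \text{ on the rotor},\qquad H_t\ge1/2\ \text{ on the hills if }t\ge t_0.\tag{H}$$

**Lemma 3.** *Put $\Sigma=4\alpha s^2$, and suppose (H) holds before some step $t<T$. Then:*

- *column 4 of each of $V_1,\dots,V_{t+1}$ has sum at most $\Sigma$;*
- *each entry in column 4 of $V_1+\dots+V_{t+1}$ is at most $\Sigma/b$;*
- *$|y_j|\ge\ell$ at $X_t$ whenever $t_0\le j\le t-t_0$.*

*Proof.* Groups with $j<t_0$ never move. Fix $j\ge t_0$ and, by symmetry, let $\xi_j=1$. Let $-n_u$ be the $y_j$-component of $\tilde M_{u+1}$. Then $n_j=a_js$ and
$$n_u=(1-a_u)n_{u-1}-a_u\psi'(y_{j,u})\qquad(u>j).$$
By (12), $a_u\in[\alpha,2\alpha]$ and $\gamma_u\ge\gamma/2$ for $u\ge t_0$. While $n_u\ge0$, step $u<t$ therefore increases $y_j$ by at least $\gamma n_u/4$.

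On $[0,\infty)$ we have $0\le\psi'\le\alpha s\le n_j$. So each step decreases $n_u$ by an amount between $0$ and $4\alpha n_j$, as long as $n_u$ stays nonnegative. With $k=\lceil1/(8\alpha)\rceil\le t_0$, this gives $n_u\ge\alpha s/2$ for $j\le u<j+k$. After these $k$ steps, $y_j\ge k\gamma\alpha s/8\ge\ell$. From then on $\psi'(y_j)=0$, and $n_u$ remains nonnegative.

It follows that $0\le n_u\le2\alpha s(1-\alpha)^{u-j}$. Summing the squares, over $j$ or over $u$, gives at most $4\alpha s^2$. Each entry of group $j$ in $V_{u+1}$ equals $n_u^2/b$. ∎

### C. Realization by a smooth function

**Lemma 4.** *Suppose that (H) holds, that $2B\epsilon\le\sigma^2$ if the primer is on, and that:*

- *(a) either $\mu=\delta$ and $\omega=0$, or $\omega=16\alpha\delta/\mu\le1$ and $\gamma L\mu\sqrt r\ge A\alpha\delta^2$;*
- *(b) either $s=0$ and $A\gamma rT\le\Delta$, or $s^2=Ar/\theta\le\sigma^2$ and $A\gamma rt_0\le\Delta$.*

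*Then the conclusion of Theorem 2 holds.*

*Proof.* *Size of the gradient.* If $\omega=0$, then $|d_t|=\delta$. Otherwise $T\ge1/\alpha\ge16$. For $t\ge(T-1)/2$ we then have $\omega_t=\omega$ and $\tau_t\ge1/(4\alpha)$, so $|d_t|\ge\mu\tau_t\sin\omega\ge2\delta$. In both cases the average of $|d_t|$ is at least $\delta$. Also $|d_t|\le\mu(1+\tau_t\omega)\le17\delta$.

*Interpolation.* By (12), (H) and $r\le\mu^2$,
$$x_{t+1}-x_t\ge\tfrac12\gamma_t\sqrt r\ge\tfrac12\gamma\alpha\tau_t\sqrt r,\qquad|z_{t+1}-z_t|\le2K(x_{t+1}-x_t).\tag{14}$$
If $\omega>0$, then $\omega\ge\alpha$, and (12) gives $\omega_{t+1}\le2\tau_t\omega^2$. We also have $|\zeta_{t+1}-\zeta_t|\le\omega_{t+1}+\tau_t\omega^2$ and $|\zeta_t|\le1+\tau_t\omega$. Hence, by (a) and (14),
$$|d_{t+1}-d_t|\le\mu\big(|\zeta_{t+1}-\zeta_t|+\omega_{t+1}|\zeta_t|\big)\le6\mu\tau_t\omega^2\le\frac L{16K}(x_{t+1}-x_t).\tag{15}$$
This is trivially true if $\omega=0$. Using the real inner product on $\mathbb C$, define values by $f_0=0$ and
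$$f_{t+1}-f_t=\tfrac12\langle d_t+d_{t+1},z_{t+1}-z_t\rangle-\sqrt r\,(x_{t+1}-x_t).$$

We apply Fact 1 to the points $(z_t,x_t)$, gradients $(d_t,-\sqrt r)$ and values $f_t$, for $t<T$. For $j<t$, let $W=x_t-x_j$. By (14) and (15), the left side in Fact 1 is
$$\Big|\sum_{u=j}^{t-1}\tfrac12\langle d_u-d_j+d_{u+1}-d_t,\ z_{u+1}-z_u\rangle\Big|\le\frac{LW}{16K}\cdot2KW=\frac{LW^2}8 .$$
The right side is at least $LW^2/4-LW^2/1024$. So there is an $L$-smooth interpolant $\varphi_0$. As the coordinates are orthonormal, the function
$$\varphi(X)=\varphi_0(z,x)+\sum_j\psi(y_j)$$
is $L$-smooth. Its gradient at every reachable point is the prescribed gradient without the noise.

*Boundedness from below.* Since $\tau_t$ and $\omega_t$ are nondecreasing,
$$\langle d_t+d_{t+1},e^{\mathrm i\phi_t}\rangle=\mu\big[2+(\tau_t-1)(1-\cos\omega_t)-\tau_{t+1}(1-\cos\omega_{t+1})\big]\le2\mu .$$
With (H), this gives $f_{t+1}-f_t\ge-K\gamma r-\gamma r\ge-2K\gamma r$.

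The function $\psi$ is nonnegative and $(L/2)$-smooth, so $\psi-\psi'^2/(2L)\ge\psi/2$. If $s>0$, then $\psi(\ell)=2^{-14}\gamma\theta s^2=4K\gamma r$, and by Lemma 3 at least $t-2t_0$ hills have reached this height at $X_t$.

The left side of (13) at $X_t$ is therefore at least $-2K\gamma rT-145\delta^2/L$ if $s=0$, and at least $-4K\gamma rt_0-145\delta^2/L$ if $s>0$. By (b) and $\delta^2\le c_0L\Delta$, both are at least $-\Delta$. Fact 2 now gives an $L$-smooth $f\ge-\Delta$ with $f(X_0)=0$ and the required gradients.

*The noise.* Finitely many points $X'$ are reachable before step $T$, and the clock coordinate of $X'$ determines its step $t$. The prescribed noise at $X'$ is $\xi_tN(X')$ with $\|N(X')\|\le\sigma$. Choose a radius $\varrho$ such that the balls around these points are disjoint, and set
$$\chi(X)=\sum_{X'}\langle N(X'),X-X'\rangle\max\big\{0,\,1-\|X-X'\|^2/\varrho^2\big\}^2 .$$
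At distance $u\varrho\le\varrho$ from $X'$, the gradient of $\chi$ is the image of $N(X')$ under a symmetric operator with eigenvalues $(1-u^2)^2$ and $(1-u^2)(1-5u^2)$. Both lie in $[-1,1]$, so $\|\nabla\chi\|\le\sigma$ everywhere. Thus $F(X;\xi)=f(X)+\xi\chi(X)$ satisfies Assumptions 1–3 and generates the prescribed run. ∎

### D. Control of the factors

**Lemma 5.** *Switch the primer on, and let*
$$b=\lceil\epsilon^{-0.2}\rceil,\qquad B=b\lceil T_*\rceil,\qquad r=\mu\sqrt\epsilon,\qquad t_0=\lceil1/\alpha+\Sigma\epsilon^{-0.9}\rceil .$$
*If $\mu=\Omega(\epsilon^{0.25})$ and $\Sigma=O(\mu^2\epsilon^{0.25})$, then (H) holds for all sufficiently small $\epsilon$.*

*Proof.* We use induction on $t$, so the bounds of Lemma 3 are available through step $t$. All claims below concern steps up to $t$. Write $\beta=\beta_2$ and $\varsigma=\Sigma/v$. The hypotheses give
$$m=\Theta(\epsilon^{-0.95}),\qquad\varsigma=O(\epsilon^{0.25}),\qquad r+\sqrt m\,\epsilon=o(v),\qquad\epsilon/8\le v_0=O(\epsilon^{0.95}).$$
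The primer entries of each $V=V_{u+1}$ are at most $\epsilon$. For small $\epsilon$, every row sum of $V$ is therefore at most $v$, columns 3 and 4 have sums at most $v$, and $\|V1_4\|\le2v$.

Let $p^{(k)}$ and $q^{(k)}$ be the factors after $k$ of their own updates, and let $P_k$ and $Q_k$ be their first entries. Put $e_k=\beta^k\sqrt{v_0}$ and $\rho_k=\sqrt{\epsilon+me_k^2}$. Every entry of $p^{(k)}$ or $q^{(k)}$ is $e_k$ plus a discounted sum of nonnegative increments.

*Step 1: the rotor has the largest factors.* If $q^{(k)}\le Q_k1_4$, then $Vq^{(k)}\le Q_kV1_4$, and the first entry of $Vq^{(k)}$ is $vQ_k$. If $p^{(k+1)}\le P_{k+1}1_m$, then entries 3 and 4 of $V^\top p^{(k+1)}$ are at most $vP_{k+1}$, and the first entry is at least $vP_{k+1}$.

Comparing increments in (2), we see by induction that $P_k$ and $Q_k$ are the largest entries, and that
$$\|p^{(k)}-e_k1_m\|\le2P_k,\qquad p^{(k)}_i\le e_k+\varsigma P_k/b\quad\text{on hill rows}.\tag{16}$$
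In particular, $\rho_k^2\le\|p^{(k)}\|^2+\epsilon\le8(P_k^2+\rho_k^2)$ and $\|q^{(k)}\|^2\le4Q_k^2$.

*Step 2: the rotor factors do not collapse.* Put
$$\hat P_k=P_k/\rho_k,\qquad\hat Q_k=Q_k/\sqrt\epsilon,\qquad J_k=v/(\rho_k\sqrt\epsilon).$$
We have $\sqrt{v_0}\,\rho_0\le\rho_0^2/\sqrt m=O(v/\sqrt m+\sqrt m\,\epsilon)=o(v)$. For small $\epsilon$ this gives $P_0=Q_0\le v/\rho_0$ and $J_k\ge J_0\ge32$.

In (2), $P_{k+1}$ averages $P_k$ with a number at most $v/\sqrt\epsilon$. Likewise, $Q_{k+1}$ averages $Q_k$ with a number at most $2v/\rho_{k+1}$. Since $\rho_k$ decreases, $\hat P_k,\hat Q_k\le2J_k$ for all $k$. By Step 1,
$$\hat P_{k+1}\ge\beta\hat P_k+(1-\beta)\frac{J_{k+1}\hat Q_k}{8(1+\hat Q_k^2)},\qquad
\hat Q_{k+1}\ge\beta\hat Q_k+(1-\beta)\frac{J_{k+1}\hat P_{k+1}}{8(1+\hat P_{k+1}^2)}.$$
For $J\ge32$ and $0\le u\le2J$, we have $Ju/(8+8u^2)\ge\min\{2u,1/32\}$. We claim that
$$32\hat P_k\ge1-\beta^k,\qquad32\hat Q_k\ge1-k(1-\beta)\beta^k\ge\tfrac12 .\tag{17}$$
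The last inequality holds because $k(1-\beta)\beta^k\le1/e$. The claim is true for $k=0$. If it holds for $k$, the first recursion gives $32\hat P_{k+1}\ge1-\beta^{k+1}$. The second then gives
$$32\hat Q_{k+1}\ge\beta-k(1-\beta)\beta^{k+1}+(1-\beta)(1-\beta^{k+1})=1-(k+1)(1-\beta)\beta^{k+1}.$$

*Step 3: the rotor.* At step $2k$, the rotor entries of $Z$ are at least $v\hat Q_k^2/(1+4\hat Q_k^2)\ge v/4100$. If $\beta\ge1/2$, the even steps carry at least one third of the weight in $\tilde U_{t+1}$. If $\beta<1/2$, then $\hat P_{k+1}\ge1/64$, so at odd steps these entries are at least $v\hat P_{k+1}^2/(8+8\hat P_{k+1}^2)\ge2^{-16}v$.

In either case $\tilde U_{t+1}\ge2^{-16}v$ on the rotor. Hence $H_t\le K\sqrt\epsilon/\mu=Kr/\mu^2$ there.

*Step 4: the hills.* Let $t\ge t_0$. At an odd step, (16) bounds each hill entry of $Z$ by
$$\Sigma\,(m^{-1/2}+\varsigma/b)^2=O(\epsilon^{1.15}).$$
For the even steps, let $\pi\le1$ be the largest ratio $p_i^{(k)}/P_k$ over hill rows and $k\ge1$. By (16) and (17),
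$$(1-\beta)\pi\le32m^{-1/2}+\varsigma/b=O(\epsilon^{0.45}).$$
Comparing increments gives $q_4^{(k)}\le e_k+\varsigma\pi Q_k$. At step $u=2k$, a hill entry therefore satisfies
$$(Z_u)_{i4}\le(V_{u+1})_{i4}\,\big(q_4^{(k)}/Q_k\big)^2\le(V_{u+1})_{i4}\cdot O\big(\epsilon^{-0.05}\beta^u+\varsigma^2\pi\big).$$
The weights obey $w_{t,u}\beta^u=w_{t,0}\le1/t_0$ and $w_{t,u}\le1-\beta+1/t_0$. By Lemma 3, the even steps contribute at most
$$\frac\Sigma b\cdot O\Big(\frac{\epsilon^{-0.05}}{t_0}+\varsigma^2(1-\beta)\pi\Big)=O(\epsilon^{1.05})$$
to this entry of $\tilde U_{t+1}$. Hence $\tilde U_{t+1}\le\epsilon$ on the hills, and $H_t\ge1/2$ there. None of the constants depends on $t$, so the induction is complete. ∎

### E. Choice of the parameters

In Cases 2 and 3 we take $\omega=0$ if $\mu=\delta$, and $\omega=16\alpha\delta/\mu$ otherwise.

**Case 1: $\gamma L\alpha\ge8$.** Here a simpler problem suffices. Take $m\ge\delta^4/\epsilon^2$, and prescribe a constant noiseless gradient of norm $\delta$, spread evenly over one column. Proposition 1 gives $H_t\ge1/2$. By symmetry the iterates move along a line, with steps of length at least $\gamma\alpha\delta/2\ge4\delta/L$. Fact 1 therefore applies with all values equal to zero. Fact 2 then gives the required function.

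**Case 2: $\gamma L\alpha<8$ and $\gamma L\sigma^2\ge A^2\delta^2$.** Switch the primer off and set
$$r=\mu^2=\delta^2\min\Big\{1,\frac{A\alpha}{\gamma L}\Big\},\qquad s^2=\frac{Ar}\theta,\qquad t_0=\Big\lceil\frac1\alpha\Big\rceil .$$
Take any $b\ge\Sigma^2/\epsilon^2$ and any admissible $B$. The rotor part of (H) holds because $H_t\le1$. The hill part follows by induction from Lemma 3 and Proposition 1, because column 4 of $V_{t+1}$ has norm at most $\Sigma/\sqrt b\le\epsilon$.

If $\mu<\delta$, then $\gamma L\mu\sqrt r=A\alpha\delta^2$ and $\omega^2=256\gamma L\alpha/A\le1$. This gives (a). Next, $Ar\le A\delta^2\le\gamma L\sigma^2/2$ and $Ar\le A^2\alpha\delta^2/(\gamma L)\le\alpha\sigma^2$, so $s\le\sigma$. Finally, $A\gamma rt_0\le2A^2\delta^2/L\le\Delta$. This gives (b), and Lemma 4 applies.

**Case 3: $\gamma L\sigma^2<A^2\delta^2$.** Now $\gamma=O(1)$. Set
$$r=\min\Big\{\delta\sqrt\epsilon,\ \frac1A\max\Big\{\frac\Delta{\gamma T},\ \theta\sigma^2\Big\}\Big\},\qquad\mu=\frac r{\sqrt\epsilon}.$$
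Since $T=O(\epsilon^{-0.75})$, we have $\mu=\Omega(\epsilon^{0.25})$. In particular, $r\le\mu^2\le\delta^2$ for small $\epsilon$.

To check (a), suppose $\mu<\delta$. Then $Ar$ is at least both $\Delta/(\gamma T)$ and $\theta\sigma^2$. Multiplying these inequalities and using $T\le T_*$ gives
$$\frac{\gamma L}\theta\ge\frac{A\delta^{5/2}\epsilon^{3/4}}{r^2}\ge A\delta^{1/2}\epsilon^{-1/4}>2 .$$
Hence $\theta=\alpha$, and
$$\frac{\gamma L\mu\sqrt r}\alpha\ge\frac{A\delta^{5/2}\epsilon^{1/4}}{\sqrt r}\ge A\delta^2,\qquad\omega=\frac{16\alpha\delta\sqrt\epsilon}r\le\frac{16A\delta\sqrt\epsilon}{\sigma^2}\le1 .$$

To check (b), take $s=0$ if $A\gamma rT\le\Delta$. Otherwise the definition of $r$ forces $Ar\le\theta\sigma^2$, and we take $s^2=Ar/\theta\le\sigma^2$. In that case
$$\gamma\Sigma=4Ar\max\{\gamma,2\alpha/L\}=O(r),\qquad1/\gamma=O(rT).$$
It follows that $\Sigma=O(r^2T)=O(\mu^2\epsilon^{0.25})$. With $t_0$ as in Lemma 5, and for small $\epsilon$,
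$$A\gamma rt_0\le\frac{2A\gamma r}\alpha+O(r^2\epsilon^{-0.9})\le2\gamma\sigma^2+O(\epsilon^{0.1})\le\frac{2\Delta}A+O(\epsilon^{0.1})\le\Delta .$$

For either choice of $s$, switch the primer on and take $b$, $B$ and $t_0$ as in Lemma 5. That lemma gives (H), and $2B\epsilon=O(\epsilon^{0.05})\le\sigma^2$ for small $\epsilon$. So Lemma 4 applies.

The three cases cover all tunings. Every smallness condition on $\epsilon$ depends only on $L,\Delta,\sigma,\delta$, which proves Theorem 2. ∎
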